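\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\W}{\mathbf{W}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}

\title{Warm-up is Necessary and Sufficient for Linear Speedup of Parallel SGD on Linearly Separable Data}
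\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many gradients one-pass SGD can compute in parallel without losing accuracy. We consider multinomial logistic regression on $N$ samples with margin $\gamma$, where the optimal population risk is $\tO(1/(\gamma^2N))$. At this rate, existing theory gives no speedup for plain SGD and allows batches of size $\sqrt N$ with acceleration. We show that the answer depends on the stepsize warm-up. With batch size $\tau$, every non-increasing schedule has worst-case test error $\Omega(\tau/N)$, so parallelism is useless. With a geometric warm-up fixed in advance, the last iterate attains the optimal risk for $\tau$ up to $\gamma^2N$, ignoring logarithms. This holds for minibatch, asynchronous and federated SGD. At a fixed margin, a polynomial warm-up of degree $\nu$ has critical batch size $\widetilde\Theta(N^{\nu/(\nu+1)})$. With Nesterov momentum and warm-up, $\tO(1/\gamma)$ minibatch steps and a single pass suffice.
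\end{abstract}

\section{Introduction}
Stochastic gradient descent (SGD) is scaled up by computing many gradients at once, whether in a minibatch, on asynchronous workers or on federated devices. In each case a gradient is evaluated at a stale model, which misses up to $\tau$ updates. The method has a \emph{linear speedup} if after $N$ samples it is still as accurate as sequential SGD. In practice this is achieved by scaling the stepsize with $\tau$ and reaching that value gradually, through a \emph{warm-up} \cite{goyal}.

The usual explanation of linear speedup does not involve warm-up. It relies on a noise term of order $1/\sqrt N$ that hides the cost of staleness \cite{dekel,stich,mishchenko,koloskova}. When the model can fit the labels, the risk decays as $1/N$ and this cost is exposed. The bound for minibatch SGD then becomes $\tau/N$, which gives no speedup \cite{cotter}; see also \cite{ma}. Acceleration allows $\tau\approx\sqrt N$, and this is optimal over smooth convex losses \cite{woodworth}. For local SGD, Lei, Sun and Liu \cite{lei} list low-noise risk bounds and heterogeneous data as open.

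A separate line of work explains warm-up through a curvature that shrinks with the loss. Alimisis et al.~\cite{alimisis} analyze stepsizes that depend on the current loss. Kale et al.~\cite{kale} give a predetermined increasing schedule for full-batch gradient descent on separable logistic regression, but their SGD result again needs loss-dependent stepsizes. Large constant stepsizes also accelerate SGD once a finite training set has been fitted \cite{emmanouilidis}. These results concern the training loss, and they do not determine how far SGD can be parallelized. We ask:
\begin{center}
\textit{Can parallel SGD achieve a linear speedup at the fast $1/N$ rate on separable data,\\ and is warm-up required for it?}
\end{center}

Our starting point is an idea of Wong, Wai and Yau \cite{wong}, who built on the split comparator of Wu et al.~\cite{wu}. To analyze deterministic {\tt FedAvg}, they shift the reference point along the separating direction. The shift creates a negative term that cancels the local drift. We use the same term to pay for staleness and for gradient noise. Our contributions are as follows.
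\begin{itemize}
\item We prove that warm-up is necessary. If the stepsize stops increasing after $k$ steps, minibatch SGD can have test error $\Omega(40^{-k}\tau/N)$, however the stepsizes are tuned.
\item We prove that a predetermined geometric warm-up is sufficient. The last iterate has risk $\tO(1/(\gamma^2N))$ with high probability for $\tau$ up to $\gamma^2N$, ignoring logarithms. One proof covers minibatches, asynchronous workers with unbounded delays, and federated devices with arbitrary data heterogeneity.
\item We determine the critical batch size of every polynomial warm-up at a fixed margin. For the customary linear warm-up it is $\widetilde\Theta(\sqrt N)$.
\item We show that momentum with warm-up attains the optimal risk in $\tO(1/\gamma)$ steps and one pass, compared with $\sqrt N$ steps in \cite{woodworth}.
\end{itemize}

\noindent{\bf Notations.} We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $[n]=\{1,\dots,n\}$. A tilde on $\mathcal O$ or $\Theta$ hides factors polylogarithmic in $N$, $1/\gamma$, the number of classes $K$ and the inverse failure probability $1/\delta$.

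\section{Problem Setup and Parallel SGD Algorithm}
Let $\mathcal D_1,\dots,\mathcal D_b$ be distributions of samples $\xi=(\x,y)\in\mathbb R^d\times[K]$, not necessarily distinct. For $\W\in\mathbb R^{K\times d}$ with rows $\w_1,\dots,\w_K$, we minimize the population risk
\begin{equation}
\cL(\W):=\frac1b\sum_{j=1}^b\E_{\xi\sim\mathcal D_j}\,\ell(\W;\xi),\qquad
\ell(\W;\xi):=-\log\widehat y(\W;\xi),\qquad
\widehat y(\W;\xi):=\frac{\exp(\w_y^\top\x)}{\sum_{k}\exp(\w_k^\top\x)}.
\end{equation}
The test error $\err(\W)$ is the probability, under the same mixture, that a wrong class scores at least as high as $y$. It satisfies $\err(\W)\le\cL(\W)/\log2$.

The algorithm uses $N=bR\ge2$ independent samples $\xi_1,\dots,\xi_N$, divided into $R$ rounds $\cB_r:=\{(r-1)b+1,\dots,rb\}$. The $j$-th sample of each round is drawn from $\mathcal D_j$, and $r(t)$ denotes the round containing $t$. Write $\ell_t(\W):=\ell(\W;\xi_t)$ and $\cL_t(\W):=\E\,\ell_t(\W)$. A \emph{schedule} is a deterministic sequence $h_1,\dots,h_R>0$. We set
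\begin{equation}\label{eq:weights}
\eta_t:=h_{r(t)}/b,\qquad H_r:=h_1+\dots+h_r,\qquad\text{so that}\quad\sum_{t\in\cB_r}\eta_t\cL_t(\W)=h_r\cL(\W).
\end{equation}
\emph{Parallel SGD} is the recursion
\begin{equation}\label{eq:psgd}
\V_t=-\sum_{s<t}c_{t,s}\,\eta_s\G_s,\qquad \G_t=\nabla\ell_t(\V_t),\qquad \W_{t+1}=\W_t-\eta_t\G_t,\qquad\W_1=\mathbf 0 .
\end{equation}
Here $\V_t$ is the model read for sample $t$, and $c_{t,s}\in[0,1]$ records how much of update $s$ it contains. The coefficients are deterministic; timings that are random but independent of the data are handled by conditioning. The model after $r$ rounds is $\W^{(r)}:=\W_{rb+1}$. This description follows \cite{mania,mishchenko}.

\begin{assumption}[Parallelism $\tau$]\label{ass:par}
For each $r\in[R]$ there is a set $I_r\subseteq[r]$, with $r\in I_r$ and $b|I_r|\le\tau$, such that $c_{t,s}=1$ whenever $t\in\cB_r$, $s<t$ and $r(s)\notin I_r$.
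\end{assumption}

Three standard methods satisfy Assumption~\ref{ass:par}.
\begin{itemize}
\item \emph{Minibatch SGD} has $\V_t=\W^{(r-1)}$ for $t\in\cB_r$. Its stepsize is $h_r$, and $\tau=b$.
\item \emph{Asynchronous SGD} with $\tau$ workers has $b=1$. Jobs are numbered, and assigned their stepsizes, in the order of dispatch. The set $I_t$ lists the jobs in progress when job $t$ starts. No bound on the delays is needed.
\item In {\tt FedAvg} with $m$ devices, device $i$ takes $T_i$ local SGD steps per round on its own distribution. The server adds the local changes, which corresponds to global stepsize $m$. Here $\tau=b=\sum_iT_i$, and $\cL$ gives device $i$ the weight $T_i/b$.
\end{itemize}

Our assumptions on the data are population versions of those in \cite{wong}, with the features rescaled to simplify constants. They hold almost surely under every $\mathcal D_j$.

\begin{assumption}[Bounded Features]\label{ass:bdd}
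$\|\x\|\le1/\sqrt2$.
\end{assumption}
\begin{assumption}[Common Separator]\label{ass:sep}
There are $\gamma>0$ and $\W_\star$ with $\|\W_\star\|\le1$ such that $(\w_{\star,y}-\w_{\star,k})^\top\x\ge\gamma$ for all $k\ne y$.
\end{assumption}

These imply $\gamma\le1$. For $\gamma\le1/2$, every learner has worst-case error $\Omega(\min\{1,1/(\gamma^2N)\})$, because $\lfloor\gamma^{-2}\rfloor$ orthogonal points can be labeled arbitrarily with margin $\gamma$ \cite{ehkv}. We therefore call $\tO(1/(\gamma^2N))$ the \emph{optimal risk}.

\section{Warm-up Convergence Analysis}
We first state the results and then prove them in order. The first one shows that parallel SGD is stable under any schedule.

\begin{theorem}\label{thm:any}
Under Assumptions \ref{ass:par}--\ref{ass:sep}, for every schedule,
\begin{equation}
\frac1{H_R}\,\E\sum_{t=1}^N\eta_t\cL_t(\V_t)\le\frac1{H_R}+\frac{\big(\log(K(1+H_R))+\tau\max_t\eta_t\big)^2}{2\gamma^2H_R}.
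\end{equation}
\end{theorem}

This is the analogue for stale stochastic gradients of the average risk bound in \cite{wong}. The choice $\eta_t=1/\tau$ gives $\tO(\tau/(\gamma^2N))$, which is what one worker achieves with $N/\tau$ samples. The next theorem shows that the factor $\tau$ cannot be removed without warm-up.

\begin{theorem}\label{thm:lower}
Let $k\in[R]$, and consider minibatch SGD with batch size $\tau=b\ge k\,40^k$ and any schedule. There is a distribution $\mathcal D_1=\dots=\mathcal D_b$ with $K=2$ and $d=k+1$, satisfying Assumptions \ref{ass:bdd}, \ref{ass:sep} with $\gamma=(2k+2)^{-1/2}$, such that with probability at least $1/2$,
\begin{equation}
\err(\W)\ge\frac{40^{-k}}{4}\cdot\frac{H_k}{H_R}\qquad\text{for every convex combination $\W$ of }\W^{(k)},\dots,\W^{(R)}.
\end{equation}
If $h_k\ge h_{k+1}\ge\dots\ge h_R$, the right-hand side is at least $40^{-k}\tau/(4N)$.
\end{theorem}

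For $k=1$ the margin is $1/2$, and every non-increasing schedule has error at least $\tau/(160N)$. More generally, a warm-up must last $\Omega(\min\{\log(\tau/M),\gamma^{-2}\})$ rounds to guarantee error $M/N$ at margin $\gamma\le1/2$.

For our main result, fix $\delta\in(0,1)$ and define
\begin{equation}
\Lambda:=\frac{(2+\log(KN))^2}{\gamma^2},\qquad \eps:=\frac1{50\log\Lambda},\qquad\lambda:=\log\frac{4N^2}{\delta},\qquad\bar\eta:=\frac{\eps^2}{\lambda}.
\end{equation}
Note that $\Lambda>11$, $\eps<1/100$ and $\lambda>1$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:par}--\ref{ass:sep}, suppose that
\begin{equation}\label{eq:warm}
\frac{h_r}{b}\le\min\Big\{\bar\eta,\ \frac{\eps}{4\tau}\max\Big\{1,\frac{H_{r-1}}{24\Lambda}\Big\}\Big\},\qquad\forall~r\in[R].
\end{equation}
Then with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\cL(\W^{(r)})\le\frac{24\Lambda}{H_r},\qquad\forall~r\in[R].
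\end{equation}
\end{theorem}

\begin{remark}
The bound \eqref{eq:main} involves neither $\tau$ nor any measure of heterogeneity. Parallelism only limits how fast the stepsize may grow. The growth law $h_r\propto H_{r-1}/\Lambda$ is essentially the full-batch schedule of \cite{kale}. The proof there uses monotone descent, which can fail for stale stochastic gradients. Our proof also gives $\cL(\V_t)\le e^{\eps}\cL(\W^{(r(t)-1)})$, so an asynchronous server need not wait for slow workers.
\end{remark}

Theorems \ref{thm:lower} and \ref{thm:main} together show how the shape of the warm-up sets the usable parallelism.

\begin{corollary}\label{cor:crit}
Let Assumptions \ref{ass:par}--\ref{ass:sep} hold.

(i) (Geometric warm-up.) If \eqref{eq:warm} holds with equality and $N\ge800\,\tau\Lambda\log(2\tau)/\eps$, then with probability at least $1-\delta$,
\[
\cL(\W^{(R)})\le\frac{48\Lambda}{\bar\eta N}=\tO\Big(\frac1{\gamma^2N}\Big).
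\]

(ii) (Polynomial warm-up.) Fix $\nu\ge0$. Consider minibatch SGD with $\tau=b\ge40$ and the schedules $h_r=a\min\{r,r_{\rm w}\}^\nu$, where $a>0$ and $r_{\rm w}\in[R]$. One of these schedules achieves, with probability at least $1-\delta$,
\[
\cL(\W^{(R)})=\tO\Big(\frac1{\gamma^2N}+\Big(\frac{\tau}{\gamma^2N}\Big)^{\nu+1}\Big).
\]
Each of them has $\err(\W^{(R)})\ge\frac1{160}(\tau/N)^{\nu+1}$, with probability at least $1/2$, on some distribution of margin $1/2$.
\end{corollary}

At a fixed margin $\gamma\le1/2$, the largest batch size that retains the optimal risk is therefore as follows.
\begin{center}
\begin{tabular}{c|cccc}
Warm-up & none & linear & degree $\nu$ & geometric\\\hline
Critical batch size & $\widetilde\Theta(1)$ & $\widetilde\Theta(\sqrt N)$ & $\widetilde\Theta(N^{\nu/(\nu+1)})$ & $\widetilde\Theta(N)$
\end{tabular}
\end{center}
For {\tt FedAvg}, part (i) gives risk $\tO(1/(\gamma^2R\sum_iT_i))$ once $R$ exceeds a threshold of order $\tO(1/\gamma^2)$. This is a low-noise bound with linear speedup under arbitrary heterogeneity. It addresses both questions of \cite{lei} for this loss, in the one-pass setting with global stepsize $m$.

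Our last result improves the dependence on $\gamma$ for minibatches. We use Nesterov's method in the form analyzed by Lan \cite{lan}. With $\X_0=\Z_0=\mathbf 0$, $\bar H_r:=1+H_r$ and $\theta_r:=h_r/\bar H_r$, it reads
\begin{equation}\label{eq:nag}
\Y_r=(1-\theta_r)\X_{r-1}+\theta_r\Z_{r-1},\qquad
\Z_r=\Z_{r-1}-\sum_{t\in\cB_r}\eta_t\nabla\ell_t(\Y_r),\qquad
\X_r=(1-\theta_r)\X_{r-1}+\theta_r\Z_r .
\end{equation}

\begin{theorem}\label{thm:mom}
Under Assumptions \ref{ass:bdd} and \ref{ass:sep}, let $\rho:=\log(KN/\delta)/\gamma$ and $h_r:=\min\{b/40,\ \bar H_{r-1}/(20\rho)\}$. With probability at least $1-\delta$, we have $\cL(\X_r)\le5\rho^2/\bar H_r$ for all $r\in[R]$. In particular, if $R\ge42\rho\log(\rho b)$, then
\begin{equation}
\cL(\X_R)\le\frac{400\log^2(KN/\delta)}{\gamma^2N}.
\end{equation}
\end{theorem}

For comparison, the minimax bound for smooth convex losses \cite{woodworth}, read with a reference point of norm $\tO(1/\gamma)$, is $\tO(1/(\gamma^2R^2)+1/(\gamma^2N))$. It needs $R\approx\sqrt N$, which exceeds $1/\gamma$ whenever $1/(\gamma^2N)<1$. A perceptron that makes one update per batch needs $1/\gamma^2$ rounds. Accelerated margin methods \cite{soheili,long,ji} need $\tO(1/\gamma)$ rounds, but each round is a full pass over the data. To our knowledge, Theorem~\ref{thm:mom} is the first to attain the optimal risk with $\tO(1/\gamma)$ rounds and one gradient per sample. Related results cover momentum on quadratics \cite{garg} and deterministic acceleration under generalized smoothness \cite{tyurinacc}.

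\subsection{Proof of Theorem \ref{thm:any}}
Write $q(\W;\xi):=1-\widehat y(\W;\xi)$. We use the following standard facts, versions of which appear in \cite{wong}.

\begin{lemma}\label{lem:loss}
Under Assumptions \ref{ass:bdd} and \ref{ass:sep}, for almost every $\xi$, every $\W$ and every $a\ge0$,
\[
\text{(i) }\ell(a\W_\star)\le Ke^{-a\gamma},\quad
\text{(ii) }\langle\nabla\ell(\W),\W_\star\rangle\le-\gamma q(\W),\quad
\text{(iii) }\|\nabla\ell(\W)\|\le q(\W)\le\min\{1,\ell(\W)\},
\]
and (iv) $\nabla^2\ell(\W)\preceq\ell(\W)\mathbf I$.
\end{lemma}

By (iii), both $\ell$ and $\log\ell$ are $1$-Lipschitz. Hence
\begin{equation}\label{eq:loglip}
F(\W')\le e^{\|\W'-\W\|}F(\W)\qquad\text{for }F\in\{\cL_t,\cL\}.
\end{equation}
Let $q_t:=q(\V_t;\xi_t)$, and define the \emph{drift}
\[
\Delta_t:=\sum_{s\le t,\ r(s)\in I_{r(t)}}\eta_sq_s .
\]
Both $\V_t-\W_t$ and $\V_t-\W^{(r(t)-1)}$ are combinations, with coefficients in $[-1,1]$, of the updates $\eta_s\G_s$ with $s<t$ and $r(s)\in I_{r(t)}$. Therefore
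\begin{equation}\label{eq:drift}
\max\big\{\|\V_t-\W_t\|,\ \|\V_t-\W^{(r(t)-1)}\|\big\}\le\Delta_t-\eta_tq_t .
\end{equation}
The next lemma is our version of the shifted reference point of \cite{wong}.

\begin{lemma}\label{lem:shift}
For all $t_1\le t_2$, all $\U$ and all $\sigma\ge0$,
\[
\sum_{t=t_1}^{t_2}\eta_t\big[\ell_t(\V_t)-\ell_t(\U)+(\sigma-\Delta_t)q_t\big]\le\frac12\Big\|\W_{t_1}-\U-\frac\sigma\gamma\W_\star\Big\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\U':=\U+(\sigma/\gamma)\W_\star$. Then
\[
\frac{\|\W_{t+1}-\U'\|^2-\|\W_t-\U'\|^2}{2\eta_t}
=\langle\G_t,\U-\V_t\rangle+\frac\sigma\gamma\langle\G_t,\W_\star\rangle+\Big(\langle\G_t,\V_t-\W_t\rangle+\frac{\eta_t}2\|\G_t\|^2\Big).
\]
The first term is at most $\ell_t(\U)-\ell_t(\V_t)$ by convexity. The second is at most $-\sigma q_t$ by Lemma~\ref{lem:loss}(ii). The third is at most $\Delta_tq_t$ by Lemma~\ref{lem:loss}(iii) and \eqref{eq:drift}. Multiply by $\eta_t$ and sum.
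\end{proof}

Assumption~\ref{ass:par} gives $\Delta_t\le\sigma:=\tau\max_s\eta_s$. Take $\U=\gamma^{-1}\log(K(1+H_R))\W_\star$, so that $\sum_t\eta_t\ell_t(\U)\le1$ by Lemma~\ref{lem:loss}(i). Apply Lemma~\ref{lem:shift} on $[1,N]$ and take expectations. Since $\V_t$ is independent of $\xi_t$, the theorem follows.

\subsection{Proof of Theorem \ref{thm:lower}}
We construct points of geometrically decreasing probability, each of which pushes all the others toward the wrong side. Imbalanced datasets have been used before to slow down full-batch gradient descent \cite{tyurin,zhang,crawshaw}.

Let $\Gamma$ be the $(k+1)\times(k+1)$ matrix with $\Gamma_{ii}=1$ and $\Gamma_{il}=-5^{-|i-l|}$ for $i\ne l$. Its off-diagonal absolute row sums are below $1/2$, so $\Gamma\succeq\mathbf I/2$. Thus $\Gamma$ is the Gram matrix of unit vectors $\z_1,\dots,\z_{k+1}\in\mathbb R^{k+1}$. The vector $\mathbf v:=\sum_i(\Gamma^{-1}\mathbf 1)_i\z_i$ satisfies $\langle\mathbf v,\z_i\rangle=1$ for all $i$, and $\|\mathbf v\|^2=\mathbf 1^\top\Gamma^{-1}\mathbf 1\le2k+2$.

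A sample of \emph{type} $i$ equals $(\z_i/\sqrt2,1)$ or $(-\z_i/\sqrt2,2)$ with equal probability. Assumptions \ref{ass:bdd} and \ref{ass:sep} hold with $\w_{\star,1}=-\w_{\star,2}=\gamma\mathbf v/\sqrt2$. Set
\[
\mu_i:=40^{1-i},\qquad p:=\mu_{k+1}H_k/(4H_R).
\]
Type $i$ has probability $\mu_i$ for $2\le i\le k$, and type $k+1$ has probability $p$. Type $1$ has the remaining probability, which is at least $1-\frac1{39}-\frac1{160}>0.9$.

Let $\mathbf u:=(\w_1-\w_2)/\sqrt2$. A sample of type $i$ has margin $\langle\mathbf u,\z_i\rangle$, and its update adds $\eta_tq_t\z_i$ to $\mathbf u$. Moreover $q_t\ge1/2$ if this margin is non-positive at the start of the round. Let $a_i^{(r)}\ge0$ be the sum of $\eta_tq_t$ over the samples of type $i$ in the first $r$ rounds. It is non-decreasing in $r$, and
\begin{equation}\label{eq:margin}
\langle\mathbf u^{(r)},\z_i\rangle=\sum_l\Gamma_{il}a_l^{(r)}\le a_i^{(r)}-\sum_{l<i}5^{l-i}a_l^{(r)} .
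\end{equation}

We need two events. The first is that, for all $r,i\le k$, the fraction of type $i$ in round $r$ lies in $[\mu_i/2,2\mu_i]$. This fraction has mean in $[0.9\mu_i,\mu_i]$ and variance at most $\mu_i/b$. By Chebyshev's inequality, the event fails with probability at most $k\sum_{i\le k}6.25/(b\mu_i)<1/4$. The second event is that the sum of $\eta_t$ over all samples of type $k+1$ is at most $4pH_R$. By Markov's inequality it fails with probability at most $1/4$. Assume that both hold.

We claim that $a_i^{(i)}\ge\mu_ih_i/4$ for all $i\le k$. Let $i\le k+1$, and suppose that the claim holds for all $l<i$. Since $5^{l-i}\mu_l=8^{i-l}\mu_i\ge8\mu_i$, \eqref{eq:margin} gives
\begin{equation}\label{eq:push}
\langle\mathbf u^{(r)},\z_i\rangle\le a_i^{(r)}-2\mu_iH_{i-1},\qquad\forall~r\ge i-1 .
\end{equation}
If $i\le k$, the first event gives $a_i^{(i-1)}\le2\mu_iH_{i-1}$, so type $i$ has non-positive margin at the start of round $i$. That round contains at least $b\mu_i/2$ samples of type $i$, each with $q_t\ge1/2$. This proves the claim by induction.

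Now apply \eqref{eq:push} with $i=k+1$. For every $r\ge k$,
\[
\langle\mathbf u^{(r)},\z_{k+1}\rangle\le4pH_R-2\mu_{k+1}H_k=-\mu_{k+1}H_k<0 .
\]
Every convex combination of these iterates therefore misclassifies type $k+1$, and has error at least $p$. Finally, if $h_k\ge\dots\ge h_R$, then $H_R\le RH_k=(N/\tau)H_k$.

\subsection{Proof of Theorem \ref{thm:main}}
The proof alternates between two implications: a small risk keeps the drift small, and a small drift keeps the risk small. All the randomness is handled by the following lemma, proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
Suppose that $\eta_t\le\bar\eta$ for all $t$. With probability at least $1-\delta$, the following hold for all $n\le N$.

(a) If $J$ is one of the sets $I_r$ or $\{s,\dots,R\}$, then with both sums over $t\le n$ such that $r(t)\in J$,
\[
\sum\eta_tq_t\le2\sum\eta_t\min\{1,\cL_t(\V_t)\}+\eps^2 .
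\]

(b) If $\|\V_t\|\le\Lambda$ for all $t\le n$, then $\sum_{t\le n}\eta_t\cL_t(\V_t)\le2\sum_{t\le n}\eta_t\ell_t(\V_t)+8\eps^2\Lambda$.

(c) Let $s\in[R]$, $D\in[N]$ and $\U=\W^{(s-1)}$. If $\|\V_t-\U\|\le D$ for $sb<t\le n$, then with all sums over $sb<t\le n$,
\[
(1-\eps)\sum\eta_t\cL_t(\V_t)\le(1+\eps)\sum\eta_t\cL_t(\U)+\sum\eta_t\big(\ell_t(\V_t)-\ell_t(\U)\big)+\eps D .
\]
\end{lemma}

We work on this event and write $\phi_k:=\cL(\W^{(k-1)})$. We prove by induction on $r\in[R]$ that
\begin{subequations}
\begin{align}
&\Delta_t\le\eps\quad\text{for all }t\in\cB_r,\label{eq:inda}\\
&\cL(\W^{(r)})\le24\Lambda/H_r.\label{eq:indb}
\end{align}
\end{subequations}
Fix $r$ and assume both statements for all earlier rounds.

\smallskip\noindent\emph{Step 1: the drift in round $r$.}
For $2\le k\le r$ we have $\phi_k\le24\Lambda/H_{k-1}$. Together with \eqref{eq:warm} and $H_0=0$, this gives
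\begin{equation}\label{eq:load}
h_k\min\{1,\phi_k\}\le\eps b/(4\tau),\qquad\forall~k\le r .
\end{equation}
Let $P_n:=\sum_{t\le n,\,r(t)\in I_r}\eta_tq_t$, so that $P_n=\Delta_n$ for $n\in\cB_r$. We show that $P_n\le\eps$ for $n=(r-1)b,\dots,rb$ in turn.

Every $t\le n$ satisfies $\|\V_t-\W^{(r(t)-1)}\|\le\eps$ by \eqref{eq:drift}. For earlier rounds this uses \eqref{eq:inda}, and for $t\in\cB_r$ it uses $P_{t-1}\le\eps$. By \eqref{eq:loglip} and \eqref{eq:weights}, round $k$ then contributes at most $e^\eps h_k\min\{1,\phi_k\}$ to the sum on the right of Lemma~\ref{lem:conc}(a). Taking $J=I_r$ and using \eqref{eq:load},
\[
P_n\le2|I_r|\,e^\eps\frac{\eps b}{4\tau}+\eps^2\le\eps\Big(\frac{e^\eps}2+\eps\Big)\le\eps .
\]
This proves \eqref{eq:inda}. Consequently,
\begin{equation}\label{eq:compare}
e^{-\eps}h_k\phi_k\le\sum_{t\in\cB_k}\eta_t\cL_t(\V_t)\le e^\eps h_k\phi_k,\qquad\forall~k\le r .
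\end{equation}
For $s\in[r+1]$, define the suffix sums
\[
S_s:=\sum_{k=s}^rh_k\phi_k,\qquad A_s:=\sum_{k=s}^rh_k,\qquad\Pi_s:=\sum_{k=s}^r\sum_{t\in\cB_k}\eta_tq_t .
\]
The quantity $\Pi_s$ bounds the length of the path from $\W^{(s-1)}$ to $\W^{(r)}$. Lemma~\ref{lem:conc}(a) with \eqref{eq:compare}, and \eqref{eq:inda} with $s\in I_s$, give respectively
\begin{equation}\label{eq:path}
\Pi_s\le3S_s+\eps^2,\qquad\qquad\|\W^{(s)}-\W^{(s-1)}\|\le\Pi_s-\Pi_{s+1}\le\eps\quad(s\le r).
\end{equation}

\smallskip\noindent\emph{Step 2: the total risk.}
Apply Lemma~\ref{lem:shift} on $[1,rb]$ with $\U=\gamma^{-1}\log(KN)\W_\star$ and $\sigma=2$. Since $\ell_t(\U)\le1/N$, $\eta_t\le1$ and $\Delta_t\le1$,
\[
\sum_{t\le rb}\eta_t\big(\ell_t(\V_t)+q_t\big)\le1+\Lambda/2\le\Lambda .
\]
In particular $\|\V_t\|\le\sum_{s<t}\eta_sq_s\le\Lambda$ for $t\le rb$. Lemma~\ref{lem:conc}(b) and \eqref{eq:compare} now give
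\begin{equation}\label{eq:total}
S_1\le e^\eps(2+8\eps^2)\Lambda\le3\Lambda .
\end{equation}

\smallskip\noindent\emph{Step 3: comparison with an earlier iterate.}
The bound \eqref{eq:total} controls the average risk, but Step 1 needs the risk in every round. As in last-iterate analyses of sequential SGD \cite{shamir,attia}, we use past iterates as reference points.

Let $s<r$ and $\U=\W^{(s-1)}$. Lemma~\ref{lem:shift} on $[sb+1,rb]$ with $\sigma=0$, together with \eqref{eq:path}, gives
\[
\sum_{sb<t\le rb}\eta_t\big(\ell_t(\V_t)-\ell_t(\U)\big)\le\frac{\eps^2}2+\eps\Pi_{s+1}\le3\eps S_{s+1}+\eps^2 .
\]
For these $t$ we have $\|\V_t-\U\|\le2\eps+\Pi_{s+1}\le3S_{s+1}+1$, and trivially $\|\V_t-\U\|\le N$. So Lemma~\ref{lem:conc}(c) applies with $D=\min\{N,\lceil3S_{s+1}+1\rceil\}\le3S_{s+1}+2$. Using \eqref{eq:weights}, \eqref{eq:compare} and $(1-\eps)e^{-\eps}\ge1-2\eps$, we obtain
\[
(1-8\eps)S_{s+1}\le(1+\eps)A_{s+1}\phi_s+3\eps .
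\]
Set $\beta:=1+10\eps$ and $\bar S_k:=S_k-1/20$. Since $\eps<1/100$, the last display implies
\begin{equation}\label{eq:local}
\bar S_{s+1}\le\beta A_{s+1}\phi_s,\qquad\forall~s<r .
\end{equation}

\smallskip\noindent\emph{Step 4: the last iterate.}
Let $s$ be the largest index in $[r]$ with $S_s>1/10$, and let $s=1$ if there is none. In both cases $S_{s+1}\le1/10$, so \eqref{eq:path} gives $\Pi_s\le\eps+3/10+\eps^2<\log2$. By \eqref{eq:loglip}, $\cL(\W^{(r)})\le2\phi_k$ for $s\le k\le r$. Averaging with weights $h_k$,
\begin{equation}\label{eq:avg}
\cL(\W^{(r)})\le2S_s/A_s .
\end{equation}
If $S_1\le1/10$, this proves \eqref{eq:indb}, because $A_1=H_r$. Otherwise $\bar S_k>1/20$ for all $k\le s$. For $k<s$, \eqref{eq:local} and Bernoulli's inequality give
\[
\bar S_k=\bar S_{k+1}+h_k\phi_k\ge\bar S_{k+1}\Big(1+\frac{h_k}{\beta A_{k+1}}\Big)\ge\bar S_{k+1}\Big(\frac{A_k}{A_{k+1}}\Big)^{1/\beta}.
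\]
Chaining these and using \eqref{eq:total} yields $H_r/A_s\le(3\Lambda/\bar S_s)^\beta$. Since $S_s\le2\bar S_s$ and $\bar S_s>1/20$, \eqref{eq:avg} becomes
\[
\cL(\W^{(r)})\le\frac{4\bar S_s}{H_r}\Big(\frac{3\Lambda}{\bar S_s}\Big)^{1+10\eps}\le\frac{12\Lambda}{H_r}(60\Lambda)^{10\eps}\le\frac{24\Lambda}{H_r}.
\]
The last step uses $60\Lambda\le\Lambda^3$ and $\Lambda^{30\eps}=e^{3/5}<2$. This proves \eqref{eq:indb} and completes the induction.

\subsection{Proof of Corollary \ref{cor:crit}}
(i) The rounds with $h_r/b<\bar\eta$ form an initial segment. Let $y_r:=1+H_r/(24\Lambda)$. In such a round, $\eps y_{r-1}/(8\tau)\le h_r/b<\eps^2$. It follows that
\[
y_{r-1}\le\tau\qquad\text{and}\qquad y_r\ge y_{r-1}\Big(1+\frac{\eps b}{192\tau\Lambda}\Big).
\]
As $y_0=1$ and $\log(1+x)\ge x/2$ on $[0,1]$, the segment contains at most $b+384\tau\Lambda\log(\tau)/\eps\le N/2$ samples. Hence $H_R\ge\bar\eta N/2$, and Theorem~\ref{thm:main} gives the claim.

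(ii) Take $r_{\rm w}=R$, $r_0:=96(\nu+1)2^{\nu+1}\Lambda/\eps$ and $a:=\min\{\eps/(4r_0^\nu),\ b\bar\eta/R^\nu\}$. Then $h_r\le b\bar\eta$ for all $r$, and $h_r\le\eps/4$ for $r\le r_0$. For $r>r_0$,
\[
H_{r-1}\ge\frac{a(r/2)^{\nu+1}}{\nu+1}\ge\frac{96\Lambda}{\eps}h_r .
\]
So \eqref{eq:warm} holds. Since $H_R\ge aR^{\nu+1}/(\nu+1)$, Theorem~\ref{thm:main} gives
\[
\cL(\W^{(R)})\le\Big(\frac{r_0}{R}\Big)^{\nu+1}+\frac{24(\nu+1)\Lambda}{\bar\eta N}.
\]
For the lower bound, every schedule in the family has $H_1/H_R\ge R^{-\nu-1}$. Apply Theorem~\ref{thm:lower} with $k=1$.

\subsection{Proof of Theorem \ref{thm:mom}}
Here the shift of the reference point pays for the gradient noise. Let $\sigma:=\log(KN/\delta)$, so that $1<\sigma\le\rho$. Set $\U:=\rho\W_\star$ and $\U':=\U+(\sigma/\gamma)\W_\star=2\rho\W_\star$, and define
\[
\Phi_r:=\bar H_r\,\cL(\X_r)+\tfrac12\|\Z_r-\U'\|^2 .
\]
Then $\cL(\U)\le1/N$ and $\Phi_0\le\log K+2\rho^2\le3\rho^2$.

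Let $\E_t$ denote expectation given $\xi_1,\dots,\xi_{t-1}$. For $t\in\cB_r$, put $Q_t:=\E_t\,q(\Y_r;\xi_t)$ and $\mathbf e_t:=\nabla\ell_t(\Y_r)-\nabla\cL_t(\Y_r)$. Define
\[
\Om_t:=\Z_{r-1}-\U'-2\sum_{s\in\cB_r,\,s<t}\eta_s\mathbf e_s,\qquad
\zeta_t:=\frac{\|\Om_t-2\eta_t\mathbf e_t\|^2-\|\Om_t\|^2}4=\eta_t^2\|\mathbf e_t\|^2-\eta_t\langle\mathbf e_t,\Om_t\rangle,
\]
and $M_n:=\sum_{t\le n}(\zeta_t-\sigma\eta_tQ_t)$.

\begin{lemma}\label{lem:noise}
With probability at least $1-\delta$, every $n$ such that $\max_{t\le n}\|\Om_t\|\le5\rho$ satisfies $M_n\le\rho^2$.
\end{lemma}

On this event, we prove by induction on $r\ge0$ that
\begin{equation}\label{eq:indm}
\|\Om_t\|\le5\rho\quad\text{for all }t\le rb,\qquad\qquad\Phi_r\le3\rho^2+H_r/N+M_{rb}.
\end{equation}
Since $H_r/N\le1\le\rho^2$, \eqref{eq:indm} and Lemma~\ref{lem:noise} imply $\Phi_r\le5\rho^2$, which gives the first claim of the theorem. The case $r=0$ is clear. Assume \eqref{eq:indm} up to $r-1$, and write
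\[
\mathbf g:=\nabla\cL(\Y_r),\qquad\bar{\mathbf e}:=\frac1b\sum_{t\in\cB_r}\mathbf e_t,\qquad\bar\G:=\mathbf g+\bar{\mathbf e}.
\]

\smallskip\noindent\emph{Step 1: the query point.}
The points $\Z_0,\dots,\Z_{r-1}$ lie within $\sqrt{10}\rho$ of $\U'$, and so does their convex combination $\X_{r-1}$. As $\theta_r\le1/(20\rho)$, we get $\|\Y_r-\X_{r-1}\|\le2\sqrt{10}/20<\log2$. By \eqref{eq:loglip},
\begin{equation}\label{eq:query}
h_r\cL(\Y_r)\le\frac{\bar H_{r-1}}{20\rho}\cdot2\cL(\X_{r-1})\le\frac\rho2 .
\end{equation}

\smallskip\noindent\emph{Step 2: the noise within the round.}
The first $t\in\cB_r$ has $\|\Om_t\|\le\sqrt{10}\rho$. Suppose that $n\in\cB_r$ and $\|\Om_t\|\le5\rho$ for all $t\le n$. Note that $\sum_{t\in\cB_r}\eta_tQ_t\le h_r\cL(\Y_r)$. Telescoping $\zeta_t$ and using \eqref{eq:indm}, \eqref{eq:query} and Lemma~\ref{lem:noise},
\[
\tfrac14\|\Om_n-2\eta_n\mathbf e_n\|^2\le\Phi_{r-1}+M_n-M_{(r-1)b}+\sigma h_r\cL(\Y_r)\le4\rho^2+\rho^2+\rho^2/2 .
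\]
Thus $\|\Om_n-2\eta_n\mathbf e_n\|\le5\rho$. For $n<rb$ this matrix is $\Om_{n+1}$, so the first part of \eqref{eq:indm} follows by induction on $n$. For $n=rb$ it equals $\Z_{r-1}-\U'-2h_r\bar{\mathbf e}$, so $h_r\|\bar{\mathbf e}\|\le5\rho$.

\smallskip\noindent\emph{Step 3: the potential.}
We have $\X_r-\Y_r=-\theta_rh_r\bar\G$ and $\|\mathbf g\|\le\cL(\Y_r)$. Hence $\|\X_r-\Y_r\|\le5.5/20<\log2$. By Lemma~\ref{lem:loss}(iv) and \eqref{eq:loglip}, $\nabla^2\cL\preceq2\cL(\Y_r)\mathbf I$ on the segment from $\Y_r$ to $\X_r$. Since $\bar H_r\theta_r=h_r$ and $\theta_rh_r\cL(\Y_r)\le1/40$, Taylor's theorem gives
\[
\bar H_r\cL(\X_r)\le\bar H_r\cL(\Y_r)-h_r^2\langle\mathbf g,\bar\G\rangle+\tfrac14h_r^2\|\bar\G\|^2 .
\]
Convexity and the identity $\bar H_r\Y_r=\bar H_{r-1}\X_{r-1}+h_r\Z_{r-1}$ give
\[
\bar H_r\cL(\Y_r)\le\bar H_{r-1}\cL(\X_{r-1})+h_r\cL(\U)+h_r\langle\mathbf g,\Z_{r-1}-\U\rangle .
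\]
The update of $\Z_r$ gives
\[
\tfrac12\|\Z_r-\U'\|^2=\tfrac12\|\Z_{r-1}-\U'\|^2-h_r\langle\bar\G,\Z_{r-1}-\U'\rangle+\tfrac12h_r^2\|\bar\G\|^2 .
\]
Add these three relations, and use $\frac34\|\bar\G\|^2-\langle\mathbf g,\bar\G\rangle=\langle\bar{\mathbf e},\bar\G\rangle-\frac14\|\bar\G\|^2\le\|\bar{\mathbf e}\|^2$. We obtain
\[
\Phi_r-\Phi_{r-1}\le\frac{h_r}N+h_r\langle\mathbf g,\U'-\U\rangle+\Big(h_r^2\|\bar{\mathbf e}\|^2-h_r\langle\bar{\mathbf e},\Z_{r-1}-\U'\rangle\Big).
\]
The middle term is at most $-\sigma\sum_{t\in\cB_r}\eta_tQ_t$ by Lemma~\ref{lem:loss}(ii). The bracket equals $\sum_{t\in\cB_r}\zeta_t$ by telescoping. This proves \eqref{eq:indm}.

Finally, the rounds with $h_r<b/40$ form an initial segment, in which $\bar H_{r-1}=(1+\frac1{20\rho})^{r-1}<\rho b/2$. Since $\log(1+\frac1{20\rho})\ge\frac1{21\rho}$, there are at most $21\rho\log(\rho b)$ such rounds. If $R\ge42\rho\log(\rho b)$, then $H_R\ge N/80$, and the second claim follows.

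\section{Conclusion}
For logistic regression on separable data, plain SGD with predetermined stepsizes achieves a linear speedup at the optimal risk with warm-up, and cannot do so without it. At a fixed margin, our bounds on the critical batch size match up to logarithms. We have not shown that the round counts $\tO(1/\gamma^2)$ and $\tO(1/\gamma)$ are optimal in $\gamma$, and our lower bound does not cover momentum. The schedules also require a lower bound on $\gamma$, and the delays must be independent of the data. Label noise and nonlinear models remain open.

\begin{thebibliography}{99}
\bibitem{goyal} P. Goyal et al., ``Accurate, large minibatch SGD: Training ImageNet in 1 hour,'' arXiv:1706.02677, 2017.
\bibitem{dekel} O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao, ``Optimal distributed online prediction using mini-batches,'' \emph{JMLR}, 2012.
\bibitem{stich} S. U. Stich, ``Local SGD converges fast and communicates little,'' in \emph{ICLR}, 2019.
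\bibitem{mishchenko} K. Mishchenko, F. Bach, M. Even, and B. Woodworth, ``Asynchronous SGD beats minibatch SGD under arbitrary delays,'' in \emph{NeurIPS}, 2022.
\bibitem{koloskova} A. Koloskova, S. U. Stich, and M. Jaggi, ``Sharper convergence guarantees for asynchronous SGD for distributed and federated learning,'' in \emph{NeurIPS}, 2022.
\bibitem{cotter} A. Cotter, O. Shamir, N. Srebro, and K. Sridharan, ``Better mini-batch algorithms via accelerated gradient methods,'' in \emph{NeurIPS}, 2011.
\bibitem{ma} S. Ma, R. Bassily, and M. Belkin, ``The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning,'' in \emph{ICML}, 2018.
\bibitem{woodworth} B. Woodworth and N. Srebro, ``An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning,'' in \emph{NeurIPS}, 2021.
\bibitem{lei} Y. Lei, T. Sun, and M. Liu, ``Minibatch and local SGD: Algorithmic stability and linear speedup in generalization,'' arXiv:2310.01139, 2023.
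\bibitem{alimisis} F. Alimisis, R. Islamov, and A. Lucchi, ``Why do we need warm-up? A theoretical perspective,'' arXiv:2510.03164, 2025.
\bibitem{kale} S. Kale, P. Manupriya, P. Marion, F. Bach, and A. Raj, ``Exponential convergence of (stochastic) gradient descent for separable logistic regression,'' arXiv:2602.18946, 2026.
\bibitem{emmanouilidis} K. Emmanouilidis, Z. Xu, S. Tarmoun, L. MacDonald, and R. Vidal, ``SGD with large learning rates: General analysis \& improved rates,'' arXiv:2611.32762, 2026.
\bibitem{wong} H. F. Wong, H.-T. Wai, and C.-Y. Yau, ``Large stepsizes federated learning on logistic regression with linearly separable data: The case of heterogeneous devices,'' arXiv:2610.05915, 2026.
\bibitem{wu} J. Wu, P. L. Bartlett, M. Telgarsky, and B. Yu, ``Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency,'' in \emph{COLT}, 2024.
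\bibitem{mania} H. Mania et al., ``Perturbed iterate analysis for asynchronous stochastic optimization,'' \emph{SIAM J. Optim.}, 2017.
\bibitem{ehkv} A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant, ``A general lower bound on the number of examples needed for learning,'' \emph{Inform. Comput.}, 1989.
\bibitem{lan} G. Lan, ``An optimal method for stochastic composite optimization,'' \emph{Math. Program.}, 2012.
\bibitem{soheili} N. Soheili and J. Pe\~na, ``A smooth perceptron algorithm,'' \emph{SIAM J. Optim.}, 2012.
\bibitem{long} P. M. Long and R. A. Servedio, ``Algorithms and hardness results for parallel large margin learning,'' \emph{JMLR}, 2013.
\bibitem{ji} Z. Ji, N. Srebro, and M. Telgarsky, ``Fast margin maximization via dual acceleration,'' in \emph{ICML}, 2021.
\bibitem{garg} S. Garg and M. Derezi\'nski, ``Perfect parallelization in mini-batch SGD with classical momentum acceleration,'' arXiv:2605.18609, 2026.
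\bibitem{tyurinacc} A. Tyurin, ``Near-optimal convergence of accelerated gradient methods under generalized and $(L_0,L_1)$-smoothness,'' arXiv preprint, 2025.
\bibitem{tyurin} A. Tyurin, ``From logistic regression to the perceptron algorithm: Exploring gradient descent with large step sizes,'' in \emph{AAAI}, 2025.
\bibitem{zhang} R. Zhang, J. Wu, L. Lin, and P. L. Bartlett, ``Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes,'' arXiv preprint, 2025.
\bibitem{crawshaw} M. Crawshaw and M. Liu, ``Tight bounds for logistic regression with large stepsize gradient descent in low dimension,'' in \emph{COLT}, 2026.
\bibitem{shamir} O. Shamir and T. Zhang, ``Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes,'' in \emph{ICML}, 2013.
\bibitem{attia} A. Attia, M. Schliserman, U. Sherman, and T. Koren, ``Fast last-iterate convergence of SGD in the smooth interpolation regime,'' arXiv preprint, 2025.
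\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{lem:loss}}
Let $\mathbf p$ be the softmax vector and $\mathbf 1_y$ the indicator vector of the label. Then $q=\sum_{k\ne y}p_k$ and $\nabla\ell(\W)=(\mathbf p-\mathbf 1_y)\x^\top$.

For (i), Assumption~\ref{ass:sep} gives $\ell(a\W_\star)\le\log(1+(K-1)e^{-a\gamma})\le Ke^{-a\gamma}$.

For (ii), $\langle\nabla\ell(\W),\W_\star\rangle=-\sum_{k\ne y}p_k(\w_{\star,y}-\w_{\star,k})^\top\x\le-\gamma q$.

For (iii), $\|\mathbf p-\mathbf 1_y\|^2=q^2+\sum_{k\ne y}p_k^2\le2q^2$ and $\|\x\|^2\le1/2$. Also $q\le-\log(1-q)=\ell$.

For (iv), the Hessian is $(\operatorname{diag}(\mathbf p)-\mathbf p\mathbf p^\top)\otimes\x\x^\top$. Row $k$ of the first factor has absolute sum $2p_k(1-p_k)\le2q$. The operator norm of the Hessian is therefore at most $2q\|\x\|^2\le\ell$.

\section{Proofs of Lemmas \ref{lem:conc} and \ref{lem:noise}}\label{app:conc}
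Both proofs use a standard Freedman-type inequality.

\begin{lemma}\label{lem:freedman}
Let $X_t\in[-1,1]$ be a function of $\xi_1,\dots,\xi_t$, and let $u>0$. With probability at least $1-e^{-u}$,
\[
\sum_{t\le n}X_t\le\sum_{t\le n}\E_t[X_t+X_t^2]+u\qquad\text{for all }n .
\]
\end{lemma}
\begin{proof}
Since $e^x\le1+x+x^2$ on $[-1,1]$, the process $\exp\big(\sum_{t\le n}(X_t-\E_t[X_t+X_t^2])\big)$ is a non-negative supermartingale starting at $1$. Apply Ville's maximal inequality.
\end{proof}

\subsection{Proof of Lemma \ref{lem:conc}}
We apply Lemma~\ref{lem:freedman} with $u=\lambda$ to at most $2R+1+RN\le4N^2$ sequences, so the total failure probability is at most $\delta$. Each indicator below is determined by $\xi_1,\dots,\xi_{t-1}$. Recall that $\bar\eta\lambda=\eps^2$.

(a) Take $X_t=\mathbf 1\{r(t)\in J\}\,\eta_tq_t/\bar\eta\in[0,1]$. Then $X_t^2\le X_t$, and $\E_tq_t\le\min\{1,\cL_t(\V_t)\}$. Multiply the resulting inequality by $\bar\eta$.

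(b) If $\|\V_t\|\le\Lambda$, then $\ell_t(\V_t)\le\log K+\Lambda\le2\Lambda$. Thus
\[
X_t=-\mathbf 1\{\|\V_t\|\le\Lambda\}\,\frac{\eta_t\ell_t(\V_t)}{4\bar\eta\Lambda}\in[-1/2,0],
\]
and $X_t+X_t^2\le X_t/2$. Lemma~\ref{lem:freedman} gives $\sum\E_t|X_t|\le2\sum|X_t|+2\lambda$. Multiply by $4\bar\eta\Lambda$.

(c) Let $\chi_t:=\mathbf 1\{t>sb,\ \|\V_t-\U\|\le D\}$, and take
\[
X_t=\chi_t\,\frac{\eps\eta_t}{\bar\eta D}\big(\ell_t(\U)-\ell_t(\V_t)\big).
\]
When $\chi_t=1$ we have $|\ell_t(\U)-\ell_t(\V_t)|\le\min\{D,\ \ell_t(\U)+\ell_t(\V_t)\}$. Hence $|X_t|\le\eps$ and
\[
\E_t[X_t+X_t^2]\le\chi_t\,\frac{\eps\eta_t}{\bar\eta D}\big((1+\eps)\cL_t(\U)-(1-\eps)\cL_t(\V_t)\big).
\]
Multiply the inequality of Lemma~\ref{lem:freedman} by $\bar\eta D/\eps$ and rearrange.

\subsection{Proof of Lemma \ref{lem:noise}}
By Lemma~\ref{lem:loss}(iii), $\|\mathbf e_t\|\le2$ and $\E_t\|\mathbf e_t\|^2\le Q_t$. Also $\E_t\mathbf e_t=\mathbf 0$, so $\E_t\zeta_t\le\eta_t^2Q_t$.

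Let $\chi_t:=\mathbf 1\{\|\Om_t\|\le5\rho\}$ and $X_t:=\chi_t\,\sigma\zeta_t/\rho^2$. Recall that $\eta_t\le1/40$ and $1<\sigma\le\rho$. When $\chi_t=1$ we have $|\zeta_t|\le6\rho\eta_t\|\mathbf e_t\|$. Hence $|X_t|\le12\eta_t\le1$ and
\[
\E_t[X_t+X_t^2]\le\chi_t\,\frac{\sigma}{\rho^2}\,(1+36\sigma)\eta_t^2Q_t\le\chi_t\,\frac{\sigma}{\rho^2}\,\sigma\eta_tQ_t .
\]
Lemma~\ref{lem:freedman} with $u=\sigma$ shows that, with probability at least $1-e^{-\sigma}\ge1-\delta$,
\[
\sum_{t\le n}\chi_t(\zeta_t-\sigma\eta_tQ_t)\le\rho^2\qquad\text{for all }n .
\]
If $\chi_t=1$ for all $t\le n$, the left-hand side is $M_n$.

\end{document}
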